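# Settling Time, Misadjustment, and Memory of Linear Adaptive Algorithms: A Sharp Asymptotic Law

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how quickly an adaptive filter with $N$ taps can recover from an abrupt change, when its time-averaged misadjustment is $M$ and it keeps $d$ real registers that depend on the desired response. The algorithm must be linear in the desired response, but its gains may be arbitrary functions of time and of the input history. Assume white noise, a stationary input satisfying a moment condition, and fixed $N$ and $d$. As $M,\gamma\to0$, the least time needed to reduce the transient by the factor $\gamma$ is then asymptotically**

$$\frac1M\min\Big\{d\log\frac{d}{d-N},\ \frac N4\log\frac1\gamma,\ N\log\frac1M\Big\}.$$

**The lower bound holds at all relative rates of $M$ and $\gamma$. It is attained, with known input covariance, whenever $\gamma$ is at least a fixed power of $M$. The independence assumption is not used. The middle term is the settling time of LMS-Newton. For $d=N$ and $\gamma=M^c$, it is optimum exactly when $c\le4$, and one additional register beats it by an unbounded factor. For $d>N$ and bounded, white, finitely dependent regressors, $O(d)$ operations per sample suffice to attain the law when $\gamma/M$ is large.**

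***Index Terms*— Adaptive filters, finite memory, LMS-Newton, misadjustment, settling time.**

## I. Introduction

Adaptive algorithms are usually ranked by tuning them to a common misadjustment and counting the iterations that each needs to converge. Moustakides [12] turned this practice into an optimization problem for the family

$$W_n=W_{n-1}+\mu\sum_{i=0}^{p-1}(y_{n-i}-W_{n-1}^tX_{n-i})Z_{n,i},\tag{1}$$

where the vectors $Z_{n,i}$ are stationary functions of the input history. Keeping these functions fixed and letting $\mu\to0$, he showed under the independence assumption (IA) that LMS-Newton is the fastest member. With $N$ taps and misadjustment $M$, its transient decays at rate $4M/N$ to first order. It therefore falls by the factor $\gamma$ in about

$$\frac N{4M}\log\frac1\gamma\tag{2}$$

iterations. Earlier results in this direction appear in [2], [16].

This does not yet identify the fastest algorithm at a given misadjustment. The gains in (1) could vary in time, or occasionally be large. The algorithm could also remember more than its current estimate. Sliding window least squares, for instance, settles in about $N/M$ iterations, but it stores about $N/M$ past responses. The answer must therefore involve memory.

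In this paper, we find the asymptotic optimum over all linear algorithms with any fixed number $d\ge N$ of registers. For $d>N$, it is $M^{-1}d\log(d/(d-N))$, and it is attained by accumulators that are cleared in turn. For $d=N$, a class that contains (1), it is the smaller of (2) and $(N/M)\log(1/M)$. These two values belong to exponential forgetting and to periodic restarting, and no mixture of the two does better. Theorem 1 gives the precise conditions.

Extra state has mostly been studied with constant gains. Momentum is treated in [9], [18], and longer memory in [17]. Tradeoffs between convergence rate and noise amplification are derived in [11], [15]. Approximating a window by cleared blocks is an old idea [3], [8]. The construction closest to ours is that of Le Roux [10], who uses several accumulators and raises the question of the best tradeoff between variance and staleness, but gives no lower bound. Memory lower bounds are known for time-invariant approximation of a delay [5] and, in bits, for regression with a fixed parameter [14]. We know of no earlier sharp bound on settling time in terms of state dimension that allows arbitrary time-varying gains. The lower bounds are our main contribution.

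Section II describes the model, and Section III states the law. Section IV proves the lower bounds, Section V gives algorithms that attain them, and Section VI concludes. One matrix inequality is proved in the Appendix.

## II. Background Material

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $X^{[k]}$ for the $k$th element of $X$, and $x_+=\max(x,0)$. Logarithms are natural. Constants denoted by $C$ may change from line to line. The standard singular value inequalities that we use can be found in [7].

The data satisfy

$$y_n=W_*^tX_n+w_n,\qquad n\ge1,\tag{3}$$

with $X_n,W_*\in\mathbb R^N$. A *linear algorithm with $d$ registers* is a recursion

$$S_n=F_nS_{n-1}+\sum_{i=0}^{p-1}G_{n,i}\,y_{n-i},\qquad W_n=O_nS_n,\tag{4}$$

with $S_n\in\mathbb R^d$, $S_0=0$, and $y_n=0$ for $n\le0$. The coefficients $F_n,G_{n,i},O_n$ are arbitrary measurable functions of $n$ and $X_1,\dots,X_n$. The integer $p$ is fixed.

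As in (1), quantities computed from the input alone are not counted as memory, and the last $p$ responses are available. Thus (1) and forgetting factor RLS have $d=N$, while momentum LMS has $d=2N$. Algorithms whose gains depend on the errors are not of the form (4).

### A. Assumptions

**A1)** The process $\{X_n\}$ is stationary, $Q=\mathbb E\{X_nX_n^t\}$ is positive definite, and for each $k\ge1$ there is a constant $C_k$ such that

$$\mathbb E\Big\|\sum_{m=1}^n(X_mX_m^t-Q)\Big\|^k\le C_kn^{k/2},\qquad n\ge1.\tag{5}$$

**A2)** The noise is zero mean, white, of variance $\sigma_w^2$, and independent of $\{X_n\}$.

Conditions like (5) are customary in tracking theory [6], [9]. Condition (5) holds, for example, for a delay line fed by a stable Gaussian ARMA process, or by i.i.d. data with all moments finite.

### B. Excess Mean Square Error

By linearity, $W_n=\sum_{m=1}^nH_{n,m}y_m$, where the vectors $H_{n,m}$ depend only on the input. Suppose that the true system jumps from $0$ to $V$ after time $s$. The error $\Delta_n=W_n-V$ is then the sum of a noise term and the transient $-\Phi(n,s)V$, where

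$$\Phi(n,s)=I-\sum_{m=s+1}^nH_{n,m}X_m^t.\tag{6}$$

The case $s=0$ is the initial transient. Other changes of the system follow by superposition.

The excess mean square error of the filter $W_n$ is its excess over the Wiener minimum:

$$\mathbb E\{\Delta_n^tQ\Delta_n\}=\mathbb E|Q^{1/2}\Phi(n,s)V|^2+\sigma_w^2\,\mathbb Ev_n,\qquad v_n=\sum_{m=1}^nH_{n,m}^tQH_{n,m}.\tag{7}$$

These are the two quantities to which [12] reduces its criterion. We take them as definitions and make no approximation in evaluating them.

## III. Performance Measure and Main Result

An algorithm has *misadjustment at most $M$* if

$$\limsup_{n\to\infty}\frac1n\sum_{m=1}^n\mathbb Ev_m\le M.\tag{8}$$

It *settles to level $\gamma$ within $T$ samples* if

$$\mathbb E|Q^{1/2}\Phi(n,s)V|^2\le\gamma|Q^{1/2}V|^2\quad\text{for all }V,\ s\ge0,\ n\ge s+T.\tag{9}$$

Let $T_d(M,\gamma)$ be the least $T$ for which some algorithm (4) satisfies (8) and (9). The algorithm may be designed with knowledge of $M$, $\gamma$, and the input law.

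*Theorem 1:* Assume A1 and A2, and fix $N$, $p$, and $d\ge N$. Put

$$B_d(M,\gamma)=\frac1M\min\Big\{d\log\frac d{d-N},\ \frac N4\log\frac1\gamma,\ N\log\frac1M\Big\},\tag{10}$$

where the first entry is $+\infty$ if $d=N$. As $(M,\gamma)\to(0,0)$ in any manner,

$$\liminf\ T_d(M,\gamma)/B_d(M,\gamma)\ge1.$$

If, in addition, $\gamma\ge M^c$ for some fixed $c>0$, then $T_d(M,\gamma)/B_d(M,\gamma)\to1$.

*Proof:* For $d>N$, the first entry of the minimum is eventually the smallest, and Theorems 2 and 4 below apply. For $d=N$, use Theorems 3 and 5. ■

*Corollary 1:* Under the same assumptions, let $\gamma=M^c$ and $M\to0$. The time (2) is asymptotically optimum for $d=N$ if and only if $c\le4$. For every $c>0$, we have $T_N/T_{N+1}\to\infty$.

The following table lists the limiting value of $MT_d/N$.

| $d/N$ | 1 | 1.1 | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|---|---|
| $MT_d/N$ | $\infty$ | 2.64 | 1.65 | 1.39 | 1.15 | 1.05 |

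The values tend to 1, which is that of the sliding window. For comparison, (2) gives 2.30 at $\gamma=10^{-4}$ and 3.45 at $\gamma=10^{-6}$.

*Comment:* The upper bound needs some lower limit on $\gamma$. If the input can vanish for $T$ consecutive samples, no algorithm reaches a level below the probability of that event.

From now on, we replace $X_n$ by $Q^{-1/2}X_n$ and $W_n$ by $Q^{1/2}W_n$, so that $Q=I$. For a small $\eta>0$, call an interval of $b$ samples *good* if $\|b^{-1}\sum X_mX_m^t-I\|\le\eta$ over that interval. By (5), an interval fails to be good with probability $O(b^{-k})$ for every $k$.

## IV. Lower Bounds

### A. A Reduction

Consider an algorithm satisfying (8) and (9). For a nonnegative random sequence $z_n$ whose means $n^{-1}\sum_{m\le n}\mathbb Ez_m$ are bounded, let $\langle z_n\rangle$ be a fixed Banach limit of these means. This average is linear, monotone, and shift invariant, and it ignores finitely many terms. The *frequency* of an event is the average of its indicator.

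For $0\le s\le n$, define

$$R(n,s)=\sum_{m=1}^sH_{n+p-1,m}X_m^t,\qquad u_n=v_{n+p-1}.\tag{11}$$

Then $\langle u_n\rangle\le M$. Call $n$ *regular* if $\|R(n,n)-I\|\le\eta$.

*Lemma 1:*

a) For $s\le m\le n$, there is a factorization $R(n,s)=R_1(n,m)R_2(m,s)$ with inner dimension $d$.

b) If $n-s\ge T$, then $\mathbb E|R(n,s)|^2\le4N\gamma$.

c) For fixed $\eta,\varepsilon>0$, irregular times have frequency $O(\gamma+M^{1-\varepsilon})$.

d) If $(s-b,s]$ is good, then
$$|R(n,s)-R(n,s-b)|^2\le(1+\eta)b\sum_{s-b<m\le s}|H_{n+p-1,m}|^2.$$

*Proof:* Part a) is the usual factorization through the state [4]. Apply the responses $y_k=X_k^tV$ for $k\le s$, and zero afterward. Let $R_2(m,s)V$ be the state at time $m+p-1$. No nonzero response enters after that time, so we may take $R_1(n,m)=O_{n+p-1}F_{n+p-1}\cdots F_{m+p}$.

Part b) follows from $R(n,s)=\Phi(n+p-1,s)-\Phi(n+p-1,0)$.

For c), the matrix $I-R(n,n)$ equals $\Phi(n+p-1,0)$ plus a term of squared norm at most $u_n\sum_{n<m<n+p}|X_m|^2$. This product exceeds $\eta^2/4$ only if $u_n>M^\varepsilon\eta^2/4$ or the sum exceeds $M^{-\varepsilon}$. Markov's inequality and the moments of $X_m$ give the claim.

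Part d) is the inequality $|AB|\le|A|\,\|B\|$. ■

### B. Algorithms with Spare Registers

The idea is to count the dimensions through which data older than a given age can still affect future estimates. This count is at most $d$ at age $0$, and it vanishes at age $T$. We show that its average is convex in the age. The algorithm must therefore discard dimensions at least linearly fast, long before the deadline $T$.

Since (9) only makes old data nearly irrelevant, we replace rank by

$$g(Y)=\log\det(I+YY^t).$$

The next lemma is the analog for $g$ of the Frobenius rank inequality. It is a case of the submodularity of Gaussian cut functions [13].

*Lemma 2:* If $Y=\begin{bmatrix}Y_{11}&Y_{12}\\Y_{21}&Y_{22}\end{bmatrix}$ has block columns $Y_1,Y_2$, then

$$g(Y)+g(Y_{22})\ge g(Y_2)+g([Y_{21}\ Y_{22}]).\tag{12}$$

*Proof:* With $\Sigma=I+Y_2Y_2^t$, we have $g(Y)-g(Y_2)=\log\det(I+Y_1^t\Sigma^{-1}Y_1)$. The Schur complement formula gives $\Sigma^{-1}\succeq\mathrm{diag}(0,\Sigma_{22}^{-1})$. Substituting this lower bound yields $g([Y_{21}\ Y_{22}])-g(Y_{22})$. ■

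*Theorem 2:* Under the assumptions of Theorem 1, if $d>N$, then

$$\liminf_{M,\gamma\to0}MT_d(M,\gamma)\ge d\log\frac d{d-N}.$$

*Proof:* Take a sequence of algorithms with $M,\gamma\to0$ and $MT$ bounded. Increasing $T$ to at least $M^{-1/2}$ changes $MT$ by $o(1)$, so assume $T\to\infty$. Fix an integer $K$ and $\eta<1/2$, and put $b=\lceil T/K\rceil$.

For $0\le a\le K$, let $Y_a(n)$ be the block matrix whose $(i,j)$ block, for $0\le i,j<K$, is

$$R(n+ib,\ n-(a+j)b)\quad\text{if }a+i+j<K,$$

and zero otherwise. Whenever $0\le n-s\le Kb$,

$$|R(n,s)|\le|R(n,n-Kb)|+\Big(u_n\sum_{n-Kb<m\le n}|X_m|^2\Big)^{1/2}.$$

The right side has average at most $2\sqrt{N\gamma}+\sqrt{MKbN}$. Hence $\langle|Y_a(n)|\rangle=O(1)$, and we may define

$$r_a=\frac{\langle g(\gamma^{-1/2}Y_a(n))\rangle}{\log(1/\gamma)}.$$

Delete from $Y_a(n)$ its first block column, its first block row, or both. Up to zero rows and columns, the results are $Y_{a+1}(n)$, $Y_{a+1}(n+b)$, and $Y_{a+2}(n+b)$. Lemma 2 and shift invariance give

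$$r_a+r_{a+2}\ge2r_{a+1}.$$

Clearly $r_K=0$. To bound $r_0$, let $Y'(n)$ consist of the blocks that were set to zero in $Y_0(n)$. By Lemma 1a), $Y_0+Y'$ has rank at most $d$. By Lemma 1b), $\langle|Y'|^2\rangle\le4NK^2\gamma$. The squared singular values of $Y_0$ beyond the $d$th sum to at most $|Y'|^2$. Therefore

$$g(\gamma^{-1/2}Y_0)\le d\log(1/\gamma)+2d|Y_0|+|Y'|^2/\gamma,$$

and $r_0\le d+o(1)$. By convexity, $r_a\le d(1-a/K)+o(1)$.

Let $k_a(n)$ count the singular values of $R(n,n-ab)$ that exceed $\eta$. For $a<K$, this matrix is a submatrix of $Y_a(n)$. Thus $g(\gamma^{-1/2}Y_a)\ge k_a\log(\eta^2/\gamma)$, and

$$\langle k_a(n)\rangle\le d(1-a/K)+o(1).\tag{13}$$

We now convert lost dimensions into noise. With frequency $1-o(1)$, the time $n$ is regular, the $K$ blocks of length $b$ that make up $(n-Kb,n]$ are good, and $\|R(n,n-Kb)\|\le\eta$. At such a time, let $a_l$ be the first $a$ at which the $l$th singular value of $R(n,n-ab)$ is at most $\eta$. This singular value drops by at least $1-2\eta$ in $a_l$ steps.

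By Mirsky's inequality, the Frobenius distance between two matrices is at least the distance between their vectors of singular values. Together with Lemma 1d) and the Schwarz inequality, this gives

$$\frac{(1+\eta)b\,u_n}{(1-2\eta)^2}\ge\sum_{l=1}^N\frac1{a_l}\ge\frac NK+\sum_{a=1}^{K-1}\frac{N-k_a(n)}{a(a+1)}.\tag{14}$$

The last step holds because at least $N-k_a(n)$ of the $a_l$ are at most $a$. Averaging (14), and using (13) and $k_a\le N$, we get

$$\frac{1+\eta}{(1-2\eta)^2}\liminf MT\ge N+K\sum_{a=1}^{K-1}\frac{(N-d+da/K)_+}{a(a+1)}.$$

Let $\eta\to0$ and $K\to\infty$. The right side tends to

$$N+\int_{1-N/d}^1\frac{N-d+xd}{x^2}\,\mathrm dx=d\log\frac d{d-N}.\qquad■$$

### C. Algorithms without Spare Registers

When $d=N$, an error component can be removed gradually or by a reset. We must show that no combination of the two, across different directions and time scales, saves anything.

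Define the *level* of a singular value by $\mathrm{lev}(\sigma)=\frac12\log(1/\sigma)$, with $\mathrm{lev}(0)=\infty$. For $\lambda,J>0$, put

$$\psi_\lambda(A)=\sum_\sigma\min\{\mathrm{lev}(\sigma)_+,\lambda\},\qquad\bar\psi_\lambda(A)=\frac1J\int_0^J\psi_{\lambda+\theta}(A)\,\mathrm d\theta,$$

where the sum runs over the singular values of $A$. The level is the noise cost of gradual contraction, and the cap $\lambda$ plays the role of the cost of a reset. The next lemma passes from one time scale to a scale $K$ times longer.

*Lemma 3:* There is a constant $C$ depending only on $N$, and for each sufficiently small $\eta$ there are constants $C_\eta,K_\eta$ depending only on $N$ and $\eta$, with the following property. Let $K_\eta\le K\le J$ and $\lambda\ge\log K$. For arbitrary $N\times N$ matrices $A_1,\dots,A_K$, put

$$\Theta_{ij}=A_i\cdots A_{j+1},\qquad\Theta_{ii}=I,\qquad D_{ij}=\Theta_{ij}-\Theta_{i,j-1}.$$

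Let $x_i\ge\sum_{j=1}^i|D_{ij}|^2$, and put

$$\mathcal I=\{i:x_i>\eta\},\qquad\mathcal E=\log(2+Kx_K)+\sum_{i\in\mathcal I}\log(2+x_i).$$

Then

$$\bar\psi_{\lambda+\log K}(\Theta_{K0})\le\sum_{i\in\mathcal I}\bar\psi_\lambda(A_i)+(1+C\eta)\sum_{1\le j<i\le K}|D_{ij}|^2+C_\eta\mathcal E.\tag{15}$$

*Proof:* See the Appendix. ■

*Theorem 3:* Under the assumptions of Theorem 1, put $\Lambda=\min\{\frac14\log\frac1\gamma,\log\frac1M\}$. Then

$$\liminf_{M,\gamma\to0}\frac{MT_N(M,\gamma)}{N\Lambda}\ge1.$$

*Proof:* Since $\Lambda\to\infty$, we may assume $1/M\le T\le N\Lambda/M$. Fix a small $\eta$, a power of two $K\ge K_\eta$, and $J=K^2$. In the $O$ and $o$ terms below, these three numbers are held fixed.

For regular $n$, put $\Theta(n,s)=R(n,n)^{-1}R(n,s)$. The factors in Lemma 1a) are now square. Hence $\Theta(n,s)=\Theta(n,m)\Theta(m,s)$ whenever $s\le m\le n$ and both $m$ and $n$ are regular.

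*Choice of scales.* Define

$$\phi(b)=b^{-1}\big\langle\log(2+2bu_n)\,\mathbf 1\{2bu_n>\eta\}\big\rangle.$$

For every $u\ge0$, the sum of $b^{-1}\log(2+2bu)\mathbf 1\{2bu>\eta\}$ over $b=2^k$ is at most $C_\eta u$. Thus $\sum_k\phi(2^k)\le C_\eta M$. Some residue class of $k$ modulo $\log_2K$ contributes at most $C_\eta M/\log K$ to this sum.

The number of scales of that class in $[Te^{-(1-\eta)\Lambda},Te^{-(1-2\eta)\Lambda}]$ tends to infinity. Choose $b_0$ among them with $\phi(b_0)=o(M)$. Note that $b_0\ge M^{-\eta}$.

Put $b_j=K^jb_0$ for $j\le q$, where $q$ is the largest index with $Kb_q\le T$. Put $b_{q+1}=b_q\lceil T/b_q\rceil$. All ratios $b_{j+1}/b_j$ lie in $[K,J]$, and $T\le b_{q+1}\le(1+1/K)T$. Let $\lambda_j=\log J+\log(b_j/b_0)$, and define

$$f_j=b_j^{-1}\big\langle\bar\psi_{\lambda_j}(\Theta(n,n-b_j))\,\mathbf 1\{n\text{ regular},\ 2b_ju_n>\eta\}\big\rangle.$$

For $j=q+1$, omit the condition $2b_ju_n>\eta$.

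*Passing between scales.* Divide $(n-b_{j+1},n]$ into blocks $(n_{i-1},n_i]$ of length $b_j$. Except with frequency $O(\rho)$, where $\rho=\gamma+M^{1-\eta/2}$, all the blocks are good and all the $n_i$ are regular. In that case, Lemma 1d) lets us apply Lemma 3 with

$$A_i=\Theta(n_i,n_{i-1}),\qquad x_i=2b_ju_{n_i}.$$

In the exceptional case, we use $\bar\psi_{\lambda_{j+1}}=O(\Lambda)$. The sum of squares in (15) involves only samples whose age at time $n_i$ lies in $[b_j,b_{j+1})$. Averaging therefore gives

$$f_{j+1}\le f_j+(1+C\eta)M_j+C_\eta\{\phi(b_j)+\phi(b_{j+1})\}+O(\Lambda\rho/b_j),\tag{16}$$

where

$$M_j=\Big\langle\sum_{m:\ b_j\le n-m<b_{j+1}}|H_{n+p-1,m}|^2\Big\rangle,\qquad\sum_jM_j\le M.$$

For $j=q$, the indicator in $\phi(b_{q+1})$ must be omitted. By Jensen's inequality, that term is then at most $T^{-1}\log(2+4TM)=O(\log\Lambda)/T$.

*Summation.* We have $f_0\le N(\lambda_0+J)\phi(b_0)/\log2=o(M)$. Also $\Lambda\rho/b_0=o(M)$, because

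$$\gamma/b_0\le Me^{-3\Lambda},\qquad M^{1-\eta/2}/b_0\le M^{1+\eta/2}.$$

Summing (16) gives

$$f_{q+1}\le\Big(1+C\eta+\frac{C_\eta}{\log K}+o(1)\Big)M+\frac{O(\log\Lambda)}T.$$

On the other hand, $\lambda_{q+1}\ge(1-2\eta)\Lambda$ and $\gamma\le e^{-4\Lambda}$. By Lemma 1b) and c), with frequency $1-o(1)$ the time $n$ is regular and $\|\Theta(n,n-b_{q+1})\|\le e^{-2(1-2\eta)\Lambda}$. Hence

$$f_{q+1}\ge(1-o(1))\frac{N(1-2\eta)\Lambda}{(1+1/K)T}.$$

Compare the two bounds. Then let $K\to\infty$, and finally $\eta\to0$. ■

## V. Optimum Algorithms

All algorithms in this section have $p=1$ and operate on the whitened input. Like LMS-Newton, they therefore use $Q$.

### A. Staggered Accumulators

Let $d>N$, and choose an integer $\tau$. Accumulator $i$ is opened at time $i\tau$, is assigned the tap $k(i)=1+(i\bmod N)$, and lives for $d\tau$ samples. At time $n$, its age is $a_i=n-i\tau$, and it holds

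$$z_i=\sum_{i\tau<m\le n}X_m^{[k(i)]}y_m.$$

After start-up, exactly $d$ accumulators are alive, and the $N$ oldest have distinct taps. Define $W_n$ by the $N$ equations

$$\Big(\sum_{i\tau<m\le n}X_m^{[k(i)]}X_m^t\Big)W_n=z_i\tag{17}$$

of these oldest accumulators. During start-up, or if one of their $N$ intervals is not good, output $W_n=0$.

*Theorem 4:* Under the assumptions of Theorem 1, if $d>N$ and $\gamma\ge M^c$, then $T_d\le(1+o(1))M^{-1}d\log(d/(d-N))$.

*Proof:* Divide each equation in (17) by $a_i$, and order the equations by tap. When the intervals are good, the system matrix is within $\sqrt N\eta$ of $I$. Hence $v_n\le(1+C\eta)\sum1/a_i$, where the sum runs over the accumulators in use. Each accumulator is in use at the ages $(d-N)\tau+1,\dots,d\tau$, and one is opened every $\tau$ samples. The misadjustment is therefore at most

$$\frac{1+C\eta}\tau\sum_{a=(d-N)\tau+1}^{d\tau}\frac1a\le\frac{1+C\eta}\tau\log\frac d{d-N}.\tag{18}$$

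For $n\ge s+d\tau$, we have $\Phi(n,s)=0$, except on an event of probability $O(\tau^{-k})$ on which $\Phi(n,s)=I$. Choose the least $\tau$ for which the right side of (18) is at most $M$, and take $k>c$. Then (9) holds with $T=d\tau$ for small $M$. Let $\eta\to0$. ■

### B. Forgetting and Restarting

*Theorem 5:* Under the assumptions of Theorem 1, if $\gamma\ge M^c$, then $T_N\le(1+o(1))N\Lambda/M$.

*Proof:* We give one algorithm for each entry of $\Lambda$.

*Forgetting factor RLS.* Let $Q_0=I$, and

$$S_n=(1-\mu)S_{n-1}+\mu X_ny_n,\qquad Q_n=(1-\mu)Q_{n-1}+\mu X_nX_n^t.$$

Output $W_n=Q_n^{-1}S_n$ if $\|Q_n-I\|\le\eta$, and $W_n=0$ otherwise. The misadjustment is at most $(1-\eta)^{-2}N\mu/(2-\mu)$.

Summation by parts and (5) give $\mathbb E\|Q_n-I\|^k=O(\mu^{k/2})$, uniformly in $n$. When $\|Q_n-I\|\le\eta$, we have $\Phi(n,s)=(1-\mu)^{n-s}Q_n^{-1}Q_s$. Therefore, for every $k$,

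$$\mathbb E\|\Phi(n,s)\|^2\le Ce^{-2\mu(n-s)}+O(\mu^k).$$

The choice $\mu=2(1-3\eta)M/N$ attains (2) within a factor $1+O(\eta)+o(1)$.

*Restarted RLS.* Divide time into periods of $\tau$ samples. Each period begins with an exact initialization, in the manner of [1]. Let $Z_n$ be the component of $X_n$ orthogonal to the regressors already accepted in the period. If $|Z_n|^2\ge1/2$, accept the sample and put

$$W_n=W_{n-1}+(y_n-W_{n-1}^tX_n)Z_n/|Z_n|^2.$$

Otherwise, leave the estimate unchanged. After $N$ acceptances, $W_n$ solves the $N$ accepted equations. From then on, run RLS without forgetting, based on these equations and all later samples of the period. If initialization is unfinished after $\lceil\sqrt\tau\rceil$ samples, declare failure and set the estimate to zero for the rest of the period.

Let $\rho$ be the least positive integer such that, for every $k\ge\rho$, the $k$ samples following the start of the period form a good interval. All moments of $\rho$ are finite. For $k\ge\rho$ and $\eta\le1/4$, the samples numbered $k+1,\dots,3k$ satisfy $\sum X_mX_m^t\succeq kI$. They thus supply an acceptance if one is still needed. Initialization consequently needs at most $\rho'=3^N\rho$ samples, and failure has probability $O(\tau^{-k})$ for every $k$.

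The first $\rho'$ regressors have total energy at most $2N\rho'$, and the Gram matrix of the accepted ones has determinant at least $2^{-N}$. Initialization makes at most $N$ updates, with gains of norm at most $\sqrt2$. It follows that $v_n$ and $\|\Phi(n,s)\|/\tau$ are always bounded by a fixed polynomial in the values of $\rho$ for the present and preceding periods.

Unless there is a failure, at sample $k\ge2\rho'/\eta$ of the period the least squares Gram matrix is at least $(1-2\eta)kI$. Then $v_n\le N/((1-2\eta)k)$. The misadjustment is thus at most

$$\frac1\tau\Big(\frac{N\log\tau}{1-2\eta}+O(1)\Big).$$

Without noise, an initialization begun after the change yields the exact system, and later updates preserve it. So $\Phi(n,s)=0$ for $n\ge s+\tau+\lceil\sqrt\tau\rceil$, unless the present or preceding period fails. By the Schwarz inequality, $\mathbb E\|\Phi(n,s)\|^2=O(\tau^{-k})$ for these $n$ and every $k$. Take $\tau=\lceil(1+3\eta)(N/M)\log(1/M)\rceil$, and let $\eta\to0$. ■

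### C. A Version with LMS Complexity

Algorithm (17) stores matrices computed from the input. For white data, these can be eliminated. Keep the same schedule, write $\epsilon_m=y_m-W_{m-1}^tX_m$, and use

$$z_i=\sum_{i\tau<m\le n}\big(W_{m-1}^{[k(i)]}+\epsilon_mX_m^{[k(i)]}\big),\qquad W_n^{[k(i)]}=z_i/a_i.\tag{19}$$

The second formula is applied to the $N$ oldest accumulators. For start-up, allow negative $i$ and let the terms with $m\le0$ be zero. The algorithm needs $O(d)$ storage in total and $O(d)$ operations per sample.

*Theorem 6:* Assume A2 and $d>N$. Let $\{X_n\}$ be stationary and bounded, with $Q=I$. Suppose that, for some fixed $q$, each $X_n$ is independent of $\{X_m:m\le n-q\}$. For large $\tau$, algorithm (19) has misadjustment at most

$$\frac1\tau\Big(\log\frac d{d-N}+O(\tau^{-1/2})\Big),$$

and it settles to level $C/\tau$ within $d\tau+q$ samples.

*Proof:* Suppose that the system has been constant during the last $d\tau+q$ samples. Then $\Delta_n^{[k(i)]}$ is the $k(i)$th element of

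$$\frac1{a_i}\sum_{i\tau<m\le n}\big\{(I-X_mX_m^t)\Delta_{m-1}+X_mw_m\big\},\qquad\tau<a_i\le d\tau.$$

Write $\|\cdot\|_2$ for the root mean square norm, and let $\omega_n$ be the maximum of $\|\Delta_m\|_2$ over $n-d\tau-q\le m<n$. Obtain $\tilde\Delta_{m-1}$ from the corresponding formula for $\Delta_{m-1}$ by deleting the terms later than $m-q$. Then

$$\|\Delta_{m-1}-\tilde\Delta_{m-1}\|_2\le C(\omega_n+\sigma_w)/\tau.$$

The elements of $(I-X_mX_m^t)\tilde\Delta_{m-1}$ are orthogonal at lags of $q$ or more. Hence

$$\|\Delta_n\|_2\le\sigma_w\Big(\sum1/a_i\Big)^{1/2}+C\omega_n/\sqrt\tau+C\sigma_w/\tau.\tag{20}$$

For $W_*=0$, inequality (20) holds from the start. Induction gives $\omega_n\le C\sigma_w/\sqrt\tau$, and hence $\mathbb Ev_n\le\sum1/a_i+O(\tau^{-3/2})$. Average as in (18).

For a noiseless jump to $V$ after time $s$, boundedness gives

$$|W_n|\le\frac C\tau\sum_{s<m\le n}(|W_{m-1}|+|V|).$$

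By Gronwall's inequality, $|\Delta_n|\le C|V|$ up to time $s+d\tau+q$. From that time on, (20) with $\sigma_w=0$ gives $\|\Delta_n\|_2\le C|V|/\sqrt\tau$ by induction. ■

*Comment:* Theorem 6 covers a delay line fed by bounded, zero mean, unit variance i.i.d. data. For such data, LMS is the optimum of [12]. If $M,\gamma\to0$ with $\gamma/M$ sufficiently large, (19) attains the bound (10). By Theorem 3, it is then faster than LMS by an unbounded factor.

## VI. Conclusion

For linear adaptive algorithms with a fixed number of registers, we have found the least settling time in the limit of small misadjustment and small residual level. The lower bounds allow arbitrary input-dependent gains, and they are attained when $\gamma$ is at least a fixed power of $M$. In this range, the LMS-Newton time is optimum only when there is no spare register, and then only down to $\gamma=M^{4+o(1)}$. With spare registers, the optimum follows from the convexity of an averaged rank, and staggered accumulators attain it. The exact frontier at fixed $M$ and $\gamma$, and algorithms that are nonlinear in the desired response, are outside these results.

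## Appendix

*Proof of Lemma 3:* We first replace the strongest contractions by exact resets. We then follow a determinant potential through the product. Finally, we undo the replacement.

*Step 1: Covariances.* Let $P_0=(\eta/K)I$, and

$$P_i=A_iP_{i-1}A_i^t+(I-A_i)(I-A_i)^t=\frac\eta K\Theta_{i0}\Theta_{i0}^t+\sum_{j\le i}D_{ij}D_{ij}^t.$$

These matrices are positive definite. Put $|x|_i^2=x^tP_i^{-1}x$. Since $P_i=EE^t$ with $E=[A_iP_{i-1}^{1/2},\ I-A_i]$, we have

$$|A_ix+(I-A_i)z|_i^2\le|x|_{i-1}^2+|z|^2.\tag{21}$$

Taking $z=x$ and iterating shows that $P_i^{-1}\preceq(2K/\eta)I$. From $\Theta_{ij}=I-\sum_{j<l\le i}D_{il}$, we get

$$\|\Theta_{ij}\|\le1+\sqrt{Kx_i},\qquad\operatorname{tr}P_i\le2N\eta/K+(1+2\eta)x_i.\tag{22}$$

For $i\notin\mathcal I$, we have $\|I-A_i\|\le\sqrt\eta$ and $\operatorname{tr}P_i\le2\eta$. For such $i$, the identity $\Theta_{i0}=A_i-\sum_{j<i}D_{ij}$ also gives

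$$\operatorname{tr}(A_iP_{i-1}A_i^t)\le8N\eta/K+(1+2\eta)\sum_{j<i}|D_{ij}|^2.\tag{23}$$

*Step 2: Truncation and potential.* Fix $\kappa=\lambda+\theta$ with $\theta\in[0,J]$, and let $\mathcal S_0=\mathbb R^N$. Let $\mathcal T_i\subset\mathcal S_{i-1}$ be spanned by those right singular vectors of $A_i|_{\mathcal S_{i-1}}$ whose level is at least $\kappa$. Let $\hat A_i$ vanish on $\mathcal T_i$ and equal $A_i$ on $\mathcal T_i^\perp$. Put $\mathcal S_i=\hat A_i\mathcal S_{i-1}$.

Only steps in $\mathcal I$ are altered. The product $\hat\Theta=\hat A_K\cdots\hat A_1$ has rank $N-r$, where $r=\sum\dim\mathcal T_i$.

Going backward, put $\mathcal D_K=\{0\}$ and

$$\mathcal D_{i-1}=\{x\in\mathcal S_{i-1}:\hat A_ix\in\mathcal D_i\}.$$

Then $\hat A_i\mathcal D_{i-1}=\mathcal D_i$, and $\hat A_i$ induces an isomorphism $\mathcal S_{i-1}/\mathcal D_{i-1}\to\mathcal S_i/\mathcal D_i$. Let $\nu_i$ be the modulus of its determinant, taken in the Euclidean quotient norms. The product $\prod\nu_i$ equals the product of the nonzero singular values of $\hat\Theta$.

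For a subspace $\mathcal V$, let $h_i(\mathcal V)=\log\det(U^tP_iU)$, where $U$ is an orthonormal basis of $\mathcal V^\perp$. Empty determinants equal one. Define

$$\Psi_i=\tfrac34h_i(\mathcal S_i)+\tfrac14h_i(\mathcal D_i),\qquad\delta_i=\Psi_i-\Psi_{i-1}+\tfrac12\log\nu_i.$$

We have $\Psi_0=\frac{N-r}4\log(\eta/K)$. By (22), $\Psi_K\le\frac{3r+N}4(C\mathcal E-\log K)$. Thus

$$r\log K+\sum_{\hat\sigma\ne0}\mathrm{lev}(\hat\sigma)\le C_\eta\mathcal E-\sum_i\delta_i,\tag{24}$$

where $\hat\sigma$ runs over the singular values of $\hat\Theta$.

*Step 3: Steps in $\mathcal I$.* Since $\|A_i-\hat A_i\|\le K^{-2}$, we have $|(A_i-\hat A_i)z|_i\le|z|$ for large $K$. Write

$$x+\hat A_iz=A_i(x+z)+(I-A_i)x-(A_i-\hat A_i)z.$$

Using (21) and $|z|\le\|P_{i-1}\|^{1/2}|x+z|_{i-1}+|x|$, we obtain

$$|x+\hat A_iz|_i^2\le4(1+\|P_{i-1}\|)(|x+z|_{i-1}^2+|x|^2).\tag{25}$$

The quadratic form $\min_{z\in\mathcal V}|x+z|_i^2$ has matrix $U(U^tP_iU)^{-1}U^t$. Its nonzero eigenvalues are at least $1/\|P_i\|$, and their product is $e^{-h_i(\mathcal V)}$. Minimize (25) over $z\in\mathcal V$. The resulting form on the right has all eigenvalues at least one, so its determinant bounds the product of the nonzero eigenvalues on the left. This gives

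$$h_i(\hat A_i\mathcal V)\ge h_{i-1}(\mathcal V)-2N\log(2+2\|P_{i-1}\|).$$

We apply this with $\mathcal V=\mathcal S_{i-1}$ and $\mathcal V=\mathcal D_{i-1}$. By (22), the losses sum over $\mathcal I$ to at most $C\mathcal E$.

By interlacing, $-\frac12\log\nu_i$ is at most the sum of $\mathrm{lev}(\sigma)_+$ over the retained singular values of $A_i|_{\mathcal S_{i-1}}$. That sum equals $\psi_\kappa(A_i|_{\mathcal S_{i-1}})-\kappa\dim\mathcal T_i$. Interlacing also gives $\psi_\kappa(A_i|_{\mathcal S_{i-1}})\le\psi_\kappa(A_i)$. Hence

$$-\sum_{i\in\mathcal I}\delta_i\le\sum_{i\in\mathcal I}\psi_\kappa(A_i)-r\kappa+C\mathcal E.\tag{26}$$

*Step 4: Steps outside $\mathcal I$.* We claim that

$$-\delta_i\le(1+C\eta)\operatorname{tr}(A_iP_{i-1}A_i^t).\tag{27}$$

Choose an orthonormal basis $U=[U_1\ U_2]$ of $\mathcal D_{i-1}^\perp$ such that $U_1$ spans $\mathcal S_{i-1}^\perp$. Choose $U'$ in the same way at time $i$. Then $U'^tA_i=\tilde AU^t$, where $\tilde A$ is block lower triangular and $\nu_i=|\det\tilde A_{22}|$.

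Take lower Cholesky factorizations $U^tP_{i-1}U=LL^t$ and $U'^tP_iU'=L'L'^t$. Put

$$Y=L'^{-1}\tilde AL,\qquad B=L'^{-1}U'^t(I-A_i).$$

Then $Y$ is block lower triangular, and $YY^t+BB^t=I$. Let $B_1,B_2$ be the block rows of $B$. We have $Y_{kk}Y_{kk}^t\preceq I-B_kB_k^t$, so $-2\log|\det Y_{kk}|\ge|B_k|^2$.

Put $\alpha_k=2\log|\det\tilde A_{kk}|$ and $\beta^2=|B_1|^2+|B_2|^2/4$. The definition of $\delta_i$ gives

$$\delta_i=\alpha_1+\tfrac12\alpha_2-2\log|\det Y_{11}|-\tfrac12\log|\det Y_{22}|\ge\alpha_1+\tfrac12\alpha_2+\beta^2.$$

Now let

$$Z=U'^t(I-A_i)U'=L'BU'=I-\tilde AU^tU'.$$

The matrices $U^tU'$ and $U_1^tU_1'$ are contractions. Hence $|\det\tilde A|\ge|\det(I-Z)|$ and $|\det\tilde A_{11}|\ge|\det(I-Z_{11})|$. Since $\|Z\|\le1/2$, the logarithmic series gives $\log|\det(I-Z)|\ge-\operatorname{tr}Z-|Z|^2$, and likewise for $Z_{11}$. Therefore

$$\alpha_1+\tfrac12\alpha_2\ge-2\operatorname{tr}Z_{11}-\operatorname{tr}Z_{22}-2|Z|^2.$$

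Put $\ell=|L'|$, so that $\ell^2\le2\eta$, and put $\tilde B=BU'$. By the Schwarz inequality,

$$2\operatorname{tr}Z_{11}+\operatorname{tr}Z_{22}=2\operatorname{tr}(L'_{11}\tilde B_{11})+\operatorname{tr}(L'_{21}\tilde B_{12})+\operatorname{tr}(L'_{22}\tilde B_{22})\le2\ell\beta.$$

Also $|Z|^2\le4\ell^2\beta^2$. Thus

$$\delta_i\ge(1-16\eta)\beta^2-2\ell\beta.$$

If $\beta\ge4\ell$, this is nonnegative for small $\eta$, and (27) holds. Otherwise, $\|B\|^2\le4\beta^2\le128\eta$, and so

$$\operatorname{tr}(A_iP_{i-1}A_i^t)\ge|L'Y|^2\ge(1-128\eta)\ell^2.$$

Since $\delta_i\ge-\ell^2/(1-16\eta)$, inequality (27) holds in this case too.

Combining (23), (24), (26), and (27), and using $\mathcal E\ge\log2$, we obtain

$$\psi_{\kappa+\log K}(\hat\Theta)-\frac N2(\log\|\hat\Theta\|)_+\le\sum_{i\in\mathcal I}\psi_\kappa(A_i)+(1+C\eta)\sum_{j<i}|D_{ij}|^2+C_\eta\mathcal E.\tag{28}$$

*Step 5: Undoing the truncation.* Let $\kappa_*\ge\kappa$ be the smallest truncated level, with $\kappa_*=\infty$ if there is none. At most $N$ factors were altered. Hence $\hat\Theta-\Theta_{K0}$ is a sum of fewer than $2^N$ products. Each consists of at least one factor $\hat A_i-A_i$, of norm at most $e^{-2\kappa_*}$, and at most $N+1$ factors $\Theta_{ij}$. By (22), there is a number $\xi=C(\log K+\mathcal E)$, independent of $\theta$, such that

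$$\|\hat\Theta-\Theta_{K0}\|\le\exp\{-2(\kappa_*+\log K-\xi)\}.$$

No singular value moves by more than this amount. Moreover, $(\log\|\Theta_{K0}\|)_+\le C\mathcal E$. We may therefore replace the left side of (28) by $\psi_{\kappa+\log K}(\Theta_{K0})$ at an additional cost. This cost is at most $C\mathcal E$ if $\kappa_*\ge\kappa+\xi$, and at most $C\xi$ in every case.

If $\mathcal E\ge\log K$, then $\xi\le C\mathcal E$, and averaging over $\theta$ proves (15).

If $\mathcal E<\log K$, then both $\xi$ and $|\mathcal I|$ are at most $C\log K$. The construction of Step 2 is determined by the numbers $\dim\mathcal T_i$, $i\in\mathcal I$, whose sum is at most $N$. As $\theta$ varies, $\kappa_*$ thus takes at most $(|\mathcal I|+1)^N$ values. The set of $\theta$ with $\kappa\le\kappa_*<\kappa+\xi$ has measure at most $(|\mathcal I|+1)^N\xi$. Its contribution to the average additional cost is at most $C(\log K)^{N+2}/J$, which is less than one for large $K$. So (15) holds in this case as well. ■
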